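# Short of Devotion: How Much Trials Lose under Inconclusive Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gan and Wu show that a seller who privately knows match quality does best with a trial when the buyer learns from conclusive good news. We determine how far this result extends to other learning processes. We consider a service worth one per unit under a good match and zero under a bad one, sold through finite mechanisms that take reports only from the buyer. Let $\mu_0$ be the prior probability of a good match and $\Lambda=\ln(1/\mu_0)$. For every learning process, the high-type seller's optimal revenue is at most $1+\Lambda+\Lambda^2/2$ times her best trial revenue. An example attains the leading term $\Lambda^2/2$ as $\mu_0\to0$. For any fixed Brownian or inconclusive Poisson process, the worst ratio over horizons is $\Theta(\sqrt\Lambda)$. Both lower bounds hold against every subscription, whatever its cancellation terms.

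## 1 Introduction

A firm that tries out marketing software rarely gets proof that it works. Sales rise in some weeks and fall in others, and a good month might have happened anyway. The vendor, who has served many similar firms, may know whether the product fits. If it does, she expects the client to warm to it faster than he himself expects. How much can she earn from this disagreement, and how much of that can she earn with a trial?

Gan and Wu (2023) answer these questions when a single good experience proves that the match is good. In their model trials are exactly optimal. They obtain cancellable trials in a bad-news model and a mixed-news model, where one signal again settles the matter, and they leave more general learning open. The difficulty is that the buyer's belief is not a martingale from the seller's viewpoint, so incentive constraints matter at every date.

We allow arbitrary learning about a binary match. To isolate the effect of learning, we remove the buyer's idiosyncratic value: a good match is worth one and a bad match zero. As in Gan and Wu's extensions, mechanisms take reports only from the buyer. We allow any finite number of dates and messages. The table gives the ratio of the high type's optimal revenue to her best trial revenue as the prior $\mu_0=e^{-\Lambda}$ tends to zero.

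| Learning process | Worst ratio over horizons | Result |
|---|---|---|
| Conclusive good news | $1$ | Gan and Wu; Proposition 1 |
| Any fixed Brownian or inconclusive Poisson process | $\Theta(\sqrt\Lambda)$ | Theorem 3 |
| The worst process | $(\tfrac12+o(1))\Lambda^2$ | Theorem 2 |

The upper bounds rest on one inequality that holds for all learning processes. Theorem 1 says that the high type earns no more than she would by observing the buyer's belief and charging it as a spot price. Participation alone does not imply this, because a skeptical buyer will accept large losses on histories that he considers unlikely and the seller does not.

The lower bounds use a pricing device that trials lack. Early purchases reveal what the buyer has learned, and the seller uses them to set the price of a later offer. The buyer reveals this information willingly, because he is unlikely to want the later offer. The occasions on which he does want it nevertheless supply most of the high type's revenue. Under Brownian or Poisson learning, the device is a sequence of advance sales whose prices rise with the buyer's earlier purchases.

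Section 2 presents the model and Section 3 two benchmarks. Section 4 treats arbitrary learning and Section 5 stationary learning. Section 6 supports the constructions in equilibrium. Section 7 shows what changes when the seller also reports.

### 1.1 Literature

The closest work is Gan and Wu (2023), which builds on the informed principal analysis of Myerson (1983) and Koessler and Skreta (2016). The environment and the notion of a trial are theirs. We study the point of their payoff frontier that is best for the high type.

Our menus are sequential screening contracts, as in Courty and Li (2000) and Pavan, Segal and Toikka (2014). Eliaz and Spiegler (2008) and Grubb (2009) study contracts that exploit disagreement about a consumer's future demand. Here the disagreement comes from the seller's information, and it can be exploited over arbitrarily many rounds.

We also follow the comparison of simple and optimal mechanisms in Hartline and Roughgarden (2009) and, for dynamic mechanisms, Papadimitriou, Pierrakos, Psomas and Rubinstein (2016). Chawla, Devanur, Karlin and Sivan (2014) show that free trials capture a constant fraction of surplus when values follow a random walk whose law both parties agree on. With an informed seller, no constant guarantee holds. Our first example uses the familiar equal-revenue distribution, in both price and time.

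Several tools are borrowed. The quantity tracked in the proof of Theorem 1 comes from Fitzpatrick's (1988) function for a monotone graph, which Kramkov and Xu (2019) use in a one-period martingale covariance problem. Eliciting a belief by selling small lots at rising prices goes back to Becker, DeGroot and Marschak (1964) and Savage (1971). The tail estimates in Section 5 follow the method of Bahadur and Ranga Rao (1960).

## 2 Baseline Model

**General Setting.** A service is available during $[0,T]$ at no cost. The seller knows the match quality $\theta\in\{H,L\}$, and the buyer assigns probability $\mu_0\in(0,1)$ to $H$. A unit of access gives the buyer expected utility $1_H$, which equals one if $\theta=H$ and zero otherwise. Both parties are risk neutral and do not discount. We write $\mathbb P_\theta,\mathbb E_\theta$ for probability and expectation given $\theta$, and $\mathbb P,\mathbb E$ for those under the buyer's prior.

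**Beliefs and Information.** The buyer's *experience* is the total access he has received. A *learning process* is a filtration $(\mathcal G_x)$, with $\mathcal G_0$ trivial, together with the laws $\mathbb P_H$ and $\mathbb P_L$. Here $\mathcal G_x$ contains everything he privately observes in his first $x$ units of experience. His belief is $\mu_x=\mathbb P(H\mid\mathcal G_x)$. The process is *inconclusive* if $\mathbb P_H$ and $\mathbb P_L$ have the same null sets in each $\mathcal G_x$.

**Mechanism.** A mechanism has dates $0=t_0<\dots<t_n=T$. At $t_k$ the buyer sends one of finitely many messages. A public lottery with finitely many outcomes then selects a payment $p_k\in\mathbb R$ and access $a_k\in[0,t_{k+1}-t_k]$, with $a_n=0$. The message set and the lottery may depend on the public history, and the lottery also on the current message. One message is always to exit, which ends all access and payments.

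Pure best responses exist by backward induction, and we restrict attention to them. Given a best response, let $\pi_\theta=\mathbb E_\theta\sum_kp_k$ and $X=\sum_ka_k$. Since the buyer can exit at once,
$$\mu_0\pi_H+(1-\mu_0)\pi_L\le\mu_0\mathbb E_HX\le\mu_0T.\tag{1}$$

**Trials and Subscriptions.** A *subscription* consists of a finite set $D\subset[0,T]$ containing $0$ and a bill $B:D\to\mathbb R$ with $B(0)=0$. The buyer has full access until a stopping time $\tau\in D$ of his choice, and he pays $B(\tau)$ in total. It can be run as a mechanism by collecting $\max B$ up front and refunding the difference. Subscriptions allow any schedule of prices and cancellation refunds.

A *trial* is a subscription with $D=\{0,t,T\}$. The buyer pays a fee for access until $t$ and may then buy the remainder at a posted price.

Let $V$, $V_{\rm sub}$ and $V_{\rm tr}$ be the suprema of $\pi_H$ over mechanisms, subscriptions and trials respectively, and over best responses. Thus $V\ge V_{\rm sub}\ge V_{\rm tr}$. Selling everything up front, or posting a price after a free trial of length $x$, gives
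$$V_{\rm tr}\ge\mu_0T,\qquad V_{\rm tr}\ge(T-x)\,r(x),\quad\text{where } r(x):=\sup_{q>0}q\,\mathbb P_H(\mu_x\ge q).\tag{2}$$

## 3 Two Benchmarks

The first benchmark is Gan and Wu's learning process. A signal arrives at rate $\lambda$ per unit of experience under $H$, and never under $L$.

**Proposition 1.** *Under conclusive good news, $V=V_{\rm tr}$ for all $\mu_0$ and $T$.*

This is the known-value version of their Theorem 1 for the high type's payoff. They assume that values have a density, so the appendix gives a short proof. The proposition shows that the losses below are due to the learning process.

The second benchmark is a seller who sees the buyer's belief and sells each instant of access at that belief. The high type then earns the *spot revenue*
$$S:=\int_0^T\mathbb E_H[\mu_x]\,dx .$$

## 4 Dynamic Mechanisms

### 4.1 A Bound on Revenue

Let $X_k=\sum_{j<k}a_j$, and let $m_k=\mu_{X_k}$ be the buyer's belief at date $t_k$. His *perceived rent* values each unit of access at the belief he holds when it is allocated:
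$$R:=\sum_{k=0}^n(m_ka_k-p_k).$$

**Theorem 1.** *For every learning process, mechanism and best response, $\mathbb E_HR\ge\mathbb ER\ge0$. Consequently $V\le S$.*

The inequality $\mathbb ER\ge0$ is participation. The high type would like to deliver this rent on histories typical of $L$ and take it back on histories typical of $H$. The theorem says that she cannot, even if signals are correlated over time or carry private information about future learning.

### 4.2 The Worst Case for Trials

Since $S\le T$, selling everything up front loses at most a factor $1/\mu_0=e^\Lambda$. Trials replace this exponential by the first three terms of its series, and the leading term cannot be improved.

**Theorem 2.** *Let $\Lambda=\ln(1/\mu_0)$.*

*(a) For every learning process and horizon, $V\le S\le(1+\Lambda+\Lambda^2/2)\,V_{\rm tr}$.*

*(b) For $T=1$ and every sufficiently small $\mu_0$, there is an inconclusive learning process with two finite-valued signals for which*
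$$V\ge\big(\Lambda^2/2-O(\Lambda\ln\Lambda)\big)\,V_{\rm sub}.$$

A trial must fix both when to make its offer and what to charge. In the example, each choice costs a logarithmic factor. The buyer's first impression barely moves his belief, but it tells him when he might be persuaded and how strongly. A menu of trials offered after the first impression elicits both facts. By part (a), this menu earns a fraction $1-o(1)$ of $S$, so it is asymptotically optimal.

### 4.3 Proof of Theorem 1

Let $\mathbb E_k$ denote expectation given the buyer's information just before his message at $t_k$. Put $R_k=\sum_{j\ge k}(m_ja_j-p_j)$. Lotteries carry no information about $\theta$, so $W_k=\mathbb E_kR_k$ is his continuation payoff.

We compare him with a fictitious buyer who values access at a constant $m\in[0,1]$ and learns nothing. Let $\varphi_k(m)$ be that buyer's optimal continuation payoff at the realized public history. Set $R_{n+1}=\varphi_{n+1}=0$. The function $\varphi_k$ is continuous and nondecreasing, and
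$$W_k\ge\varphi_k(m_k),\qquad \varphi_k(m)\ge\mathbb E_k\big[ma_k-p_k+\varphi_{k+1}(m)\big].\tag{3}$$
The first inequality holds because the real buyer can ignore all future signals. The second holds because the fictitious buyer can copy the real buyer's current message.

Define
$$\begin{aligned}Z_k(m)&:=\mathbb E_k\big[(1_H-m)(R_k-\varphi_k(m))\big]\\&\;=\operatorname{Cov}_k(1_H,R_k)+(m_k-m)\big(W_k-\varphi_k(m)\big).\end{aligned}\tag{4}$$
We show by backward induction that, almost surely, $Z_k(m)\ge0$ for all $m\in[0,1]$. The induction starts from $Z_{n+1}=0$. By continuity in $m$, one null set serves for all $m$.

*Case 1: $m\ge m_k$.* Write $R_k-\varphi_k(m)=R_{k+1}-\varphi_{k+1}(m)+\xi$, where
$$\xi=m_ka_k-p_k+\varphi_{k+1}(m)-\varphi_k(m).$$
Given the buyer's information, $\xi$ depends only on the date-$k$ lottery, so it is conditionally independent of $\theta$. By (3), $\mathbb E_k\xi\le(m_k-m)\mathbb E_ka_k\le0$. Hence
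$$Z_k(m)=\mathbb E_kZ_{k+1}(m)+(m_k-m)\,\mathbb E_k\xi\ge0 .$$
Taking $m=m_k$ in (4) now gives $\operatorname{Cov}_k(1_H,R_k)\ge0$.

*Case 2: $m<m_k$.* Here $W_k\ge\varphi_k(m_k)\ge\varphi_k(m)$, so both terms in the second line of (4) are nonnegative. This completes the induction.

At $k=0$ we obtain $\mu_0(\mathbb E_HR-\mathbb ER)=\operatorname{Cov}(1_H,R)\ge0$. The exit option gives $\mathbb ER\ge0$. Therefore $\pi_H\le\mathbb E_H\sum_km_ka_k$.

It remains to compare this sum with $S$. The belief is a $\mathbb P_H$-submartingale, because for $y\le x$ and $A\in\mathcal G_y$,
$$\mu_0\mathbb E_H[\mu_x;A]=\mathbb E[\mu_x^2;A]\ge\mathbb E[\mu_y^2;A]=\mu_0\mathbb E_H[\mu_y;A].$$
The event $A_{k,x}=\{X_k\le x<X_{k+1}\}$ depends only on the lotteries and on signals up to experience $X_k$, which takes finitely many values. For fixed $x$ these events are disjoint. Thus
$$\mathbb E_H\sum_km_ka_k=\int_0^T\sum_k\mathbb E_H[\mu_{X_k};A_{k,x}]\,dx\le\int_0^T\sum_k\mathbb E_H[\mu_x;A_{k,x}]\,dx\le S.\qquad\blacksquare$$

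### 4.4 Proof of Theorem 2

#### 4.4.1 The Upper Bound

Let $\rho=V_{\rm tr}/T\in[\mu_0,1]$ and $s=1-x/T$. By (2), $\mathbb P_H(\mu_x\ge q)\le\rho/(qs)$. Hence
$$\frac ST\le\int_0^1\!\!\int_0^1\min\Big\{1,\frac\rho{qs}\Big\}\,dq\,ds=\rho\Big(1+\ln\frac1\rho+\frac12\ln^2\frac1\rho\Big).$$
Part (a) follows from $\ln(1/\rho)\le\Lambda$ and Theorem 1.

#### 4.4.2 The Learning Process

For part (b), take $\Lambda$ large and set
$$\delta=\frac1\Lambda,\qquad N=\lfloor\Lambda^2-11\Lambda\ln\Lambda\rfloor,\qquad K=\binom N2,\qquad\eta=\frac{\delta}{20KN}.$$
There are $K$ pairs of positive integers $(i,j)$ with $i+j\le N$. Assign to each pair a remaining time $s=\frac12e^{-\delta(i+j/N)}$ and a price $q=e^{-\delta j}$. Any two remaining times differ by a factor of at least $e^{\delta/N}$. Every price lies in $(2\mu_0,1)$, because $e^{-\delta N}\ge\mu_0\Lambda^{11}$.

Label the pairs $k=1,\dots,K$ so that the dates $x_k=1-s_k>1/2$ increase with $k$. Let $f_k=\nu/(s_kq_k)$, with $\nu$ chosen so that $\sum_kf_k=1$. Then $1/\nu\le2Ke^{\delta(N+1)}\le e/(\mu_0\Lambda^7)$. Since also $\eta\ge1/(10\Lambda^7)$,
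$$\nu\eta\ge\frac{\mu_0}{10e}.\tag{5}$$

The buyer receives two signals.

1. At experience $1/2$ he observes a label $k$. It has probability $f_k$ under $H$ and leads to the belief
$$v_k=\gamma\mu_0(1+k/K),\qquad\text{where }\gamma=\sum_l\frac{f_l}{1+l/K}\in[\tfrac12,1].$$
This is consistent with Bayes' rule, since the unconditional probabilities $\mu_0f_k/v_k$ sum to one. Note that $v_k\le2\mu_0$.

2. At experience $x_k$ he observes a success or a failure. Success has probability $\eta$ under $H$ and probability $\eta\,\frac{v_k(1-q_k)}{q_k(1-v_k)}\in(0,\eta)$ under $L$. A success raises his belief to $q_k$, and a failure lowers it.

#### 4.4.3 A Menu of Trials

Access is free until date $1/2$. The buyer then chooses a label $l$ and pays a fee $F_l$. He keeps access until $x_l$, when he may buy the remainder for $q_ls_l$. The fees are given by
$$F_1=0,\qquad F_{l+1}-F_l=\tfrac12(v_l+v_{l+1})(x_{l+1}-x_l).$$

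Consider a buyer with label $k$, and ignore the final option for the moment. Consecutive beliefs $v_l$ differ by at least $\mu_0/(2K)$. Choosing $l\ne k$ instead of $k$ therefore costs him at least
$$\frac{\mu_0}{4K}\,|s_l-s_k|\ge\frac{\mu_0}{4K}\,s_l\big(1-e^{-\delta/N}\big)\ge\frac{\mu_0\delta}{8KN}\,s_l>2\mu_0\eta s_l .$$
The option in trial $l$ is useful only after a success. It is therefore worth at most $s_l\,\mathbb P(H\text{ and success}\mid k)\le2\mu_0\eta s_l$. So he strictly prefers trial $k$ to every other trial. He also prefers it to exit, since trial 1 is free.

After a success he is willing to buy the remainder. All fees are nonnegative, so
$$V\ge\sum_kf_k\,\eta\,q_ks_k=K\nu\eta.\tag{6}$$

#### 4.4.4 Bounding Subscriptions

For any date $y=1-s$ and price $q>0$,
$$sq\,\mathbb P_H(\text{success},\ x_k\le y,\ q_k\ge q)=\nu\eta\sum_{k:\,s_k\ge s,\ q_k\ge q}\frac s{s_k}\,\frac q{q_k}\le\frac{\nu\eta}{(1-e^{-\delta})^2}\le\nu\eta(1+\Lambda)^2.\tag{7}$$
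The first inequality sums a geometric series over $i$ for each $j$, and then a second one over $j$.

Fix a subscription and a best response $\tau$. If the buyer stops before $1/2$, then $\tau$ is deterministic and $\pi_H\le\mu_0$. Otherwise let $B_*$ be the least bill on $D\cap[1/2,1]$. By (1), $B_*\le\mu_0$.

A buyer with label $k$ could stop where the bill is $B_*$, so $\mathbb E[B(\tau)-B_*\mid k]\le v_k\le2\mu_0$. Let $y_k$ be his stopping date on the path where the second signal is a failure. That path has conditional probability at least $1/2$, so $B(y_k)\le5\mu_0$. Put $y=\max_ky_k$.

If $\tau\le y$, then $B(\tau)\le B(y)$, since otherwise continuing to $y$ would be strictly better.

If $\tau>y$, then the buyer has seen a success by $y$ and learns nothing further. Thus $\tau$ maximizes $q_kx-B(x)$ over $D\cap[y,1]$. Let $\sigma(x)$ be the slope of the lower convex hull of $B$ on this set, and let $\bar y=\max D$. The point $(\tau,B(\tau))$ lies on the hull, and the slopes to its left are at most $q_k$. Hence
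$$B(\tau)\le B(y)+\int_y^{\bar y}\sigma(x)_+\,1\{q_k\ge\sigma(x)\}\,dx .$$

Taking expectations under $H$ and applying (7) gives $V_{\rm sub}\le5\mu_0+\nu\eta(1+\Lambda)^2$. With (5) and (6),
$$\frac V{V_{\rm sub}}\ge\frac K{50e+(1+\Lambda)^2}=\frac{\Lambda^2}2-O(\Lambda\ln\Lambda).\qquad\blacksquare$$

## 5 Stationary Learning

The process in Theorem 2 was tailored to the prior. We now fix a standard learning process and let only the prior and the horizon vary.

**Definition 1.** An inconclusive learning process on $[0,\infty)$ is *noisy and stationary* if it satisfies two conditions.

1. The log-likelihood ratio $\ell_x=\ln(d\mathbb P_H/d\mathbb P_L)|_{\mathcal G_x}$ is a nonzero Lévy process relative to $(\mathcal G_x)$ under both laws.
2. The function $\psi(\alpha):=\ln\mathbb E_He^{\alpha\ell_1}$ is finite for all real $\alpha$.

Examples include a Brownian signal with state-dependent drift, Poisson signals with distinct positive rates in the two states, and finite independent combinations of these. In this section and its proofs, $c$ and $C$ denote positive constants that depend only on the process.

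**Theorem 3.** *Fix a noisy and stationary process. For all sufficiently small $\mu_0$,*
$$c\sqrt\Lambda\le\sup_{T>0}\frac V{V_{\rm sub}}\le\sup_{T>0}\frac V{V_{\rm tr}}\le C\sqrt\Lambda .$$
*The lower bound holds at a horizon $T=\Theta(\Lambda)$.*

In particular, suppose that Gan and Wu's good-news signal also arrives under a bad match, at any fixed rate in $(0,\lambda)$, while a bad match remains worthless. Then no constant bounds the ratio $V/V_{\rm tr}$ over all priors and horizons.

To explain the square root, let $z_x=\mu_x/(1-\mu_x)=z_0e^{\ell_x}$ be the buyer's odds. The function $\psi$ is strictly convex with $\psi(-1)=\psi(0)=0$, so
$$0<\psi'(0)<g<b,\qquad\text{where } g:=\psi(1),\quad b:=\psi'(1).$$
Let $\mathbb Q_\alpha$ have density $e^{\alpha\ell_x-x\psi(\alpha)}$ relative to $\mathbb P_H$ on $\mathcal G_x$. Under $\mathbb Q_\alpha$, the process $\ell$ is Lévy with mean $\psi'(\alpha)$ and variance $\psi''(\alpha)$ per unit of experience. For $E\in\mathcal G_x$,
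$$\mathbb P_H(E)=z_0^\alpha e^{x\psi(\alpha)}\,\mathbb E_{\mathbb Q_\alpha}[z_x^{-\alpha};E].\tag{8}$$

While beliefs are small, $\mathbb Q_1$ weights histories roughly by the buyer's willingness to pay. Under this weighting his log odds grow at rate $b$ and spread over a range of order $\sqrt x$. A posted price collects revenue only from a range of order one. To do better, the seller must follow the buyer's belief as it moves.

### 5.1 The Ladder Mechanism

Put $\beta=(b-g)/6$ and fix an integer $w\ge\max\{20,\,16\psi''(1)/\beta\}$. For $j\ge0$ let
$$w_j=2^jw,\qquad d_j=\frac{w_j}\beta,\qquad\varepsilon_j=\frac{2^{-j}}{4(2w_j+1)} .$$
Let $J$ be the largest integer such that $(b+\beta)\sum_{j=0}^Jd_j\le\ln(1/z_0)$. Set $T=1+\sum_{j=0}^Jd_j$. For small $\mu_0$, this integer is nonnegative and $T=\Theta(\Lambda)$.

**Definition 2.** The *ladder mechanism* gives free access until $T-1$ and sells the last unit of time in advance. The free period is divided into blocks of lengths $d_J,d_{J-1},\dots,d_0$, in that order. Review $j$ takes place at the end of the block of length $d_j$. Starting from $h_{J+1}=\ln z_0$, it proceeds as follows.

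1. The *rungs* are the numbers $c_j+i$ for integers $|i|\le w_j$, where $c_j=h_{j+1}+bd_j$.
2. Rung $h$ is a lot of $\varepsilon_j(1+e^h)$ units of final access, priced at $\varepsilon_je^h$.
3. The buyer either names a rung $h_j$ and buys every rung up to and including it, or buys nothing. If he buys nothing, he receives no further offers but keeps his free access and earlier lots.

By the choice of $J$, every rung is at most zero. The lots on any history therefore total at most $\sum_j2\varepsilon_j(2w_j+1)\le1$, so the mechanism is feasible. Exit is never better than buying nothing.

To a buyer with belief $\mu$ and log odds $u$, rung $h$ has net value
$$\mu\varepsilon_j(1+e^h)-\varepsilon_je^h=\mu\varepsilon_j\big(1-e^{h-u}\big).\tag{9}$$
A myopic buyer would thus stop at a rung near $u$. A forward-looking buyer knows that each additional rung raises the next review's prices. The next lemma shows that this hardly changes his choice.

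**Lemma 1.** *Suppose that the buyer is offered review $j$ and has log odds $u$. In every best response:*

*(a) if $u\le c_j-w_j-1$, he buys nothing;*

*(b) if $|u-c_j|\le w_j-1$, he names a rung with $|h_j-u|\le2$.*

*Proof.* We use induction on $j$, starting from the last review, $j=0$. In both cases $u\le c_j+w_j$. We first show that, whatever he chooses now, the later offers are worth between $0$ and $\mu\varepsilon_j/2$ to him.

They are worth zero if $j=0$ or if he buys nothing. Otherwise he names a rung $h_j\ge u-2w_j=u-4\beta d_{j-1}$. By part (a) for review $j-1$, he will buy again only if the increment $\Delta$ of $\ell$ over the next block satisfies
$$\Delta>h_j+bd_{j-1}-w_{j-1}-1-u\ge(b-5\beta)d_{j-1}-1 .$$
By Markov's inequality applied to $e^\Delta$, this event has conditional $\mathbb P_H$-probability at most
$$e^{1+(g-b+5\beta)d_{j-1}}=e^{1-w_j/2}\le\frac1{24w_j^2}\le\frac{\varepsilon_j}2,$$
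where we used $w_j\ge40$. Later lots total at most one unit, have positive prices, and are useful only under $H$. The later offers are therefore worth at most $\mu\varepsilon_j/2$. They are worth at least zero because he can refuse them.

By (9), a rung $h\ge u+1$ loses more than $\mu\varepsilon_j/2$, and a rung $h\le u-1$ gains more than $\mu\varepsilon_j/2$. So the highest rung he buys is below $u+1$, or he would drop it. The lowest rung he leaves is above $u-1$, or he would add it.

In case (a), every rung is at least $u+1$, so he buys none. In case (b), the bottom rung is at most $u-1$, so he buys something. His last rung satisfies $h_j<u+1$. Either it is the top rung, which exceeds $u$, or $h_j+1>u-1$. $\blacksquare$

**Lemma 2.** *In every best response to the ladder mechanism, $\pi_H\ge c\,z_0e^{gT}$.*

*Proof.* Let $\Delta_j$ be the increment of $\ell$ over block $j$. Let $E$ be the event that $|\Delta_j-bd_j|\le w_j-3$ for all $j$.

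Write $u_j$ for the log odds at review $j$, with $u_{J+1}=h_{J+1}$. On $E$, the bound $|u_{j+1}-h_{j+1}|\le2$ implies $|u_j-c_j|\le w_j-1$. Lemma 1 then gives $|u_j-h_j|\le2$. By induction, the buyer reaches review 0 and pays at least $\varepsilon_0e^{-2}z_{T-1}$ there. Payments are nonnegative on all histories, so
$$\pi_H\ge\varepsilon_0e^{-2}\,\mathbb E_H[z_{T-1};E]=\varepsilon_0e^{-2}z_0e^{g(T-1)}\,\mathbb Q_1(E).$$
Finally, $w_j-3\ge w_j/2$, so Chebyshev's inequality gives
$$\mathbb Q_1(E^c)\le\sum_{j\ge0}\frac{4\psi''(1)d_j}{w_j^2}=\frac{8\psi''(1)}{\beta w}\le\frac12 .\qquad\blacksquare$$

### 5.2 Proof of Theorem 3

Two further lemmas, proved in the appendix, bound what simple mechanisms earn.

**Lemma 3.** *For all $\mu_0$ and $T$, $V_{\rm sub}\le C\,z_0e^{gT}/\sqrt{1+T}$.*

**Lemma 4.** *For all $\mu_0\le1/2$ and all $T$, $S\le C\sqrt\Lambda\,V_{\rm tr}$.*

At the horizon $T=\Theta(\Lambda)$ of the ladder mechanism, Lemmas 2 and 3 give $V/V_{\rm sub}\ge c\sqrt\Lambda$. Lemma 4 and Theorem 1 give the upper bound. $\blacksquare$

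## 6 Equilibrium Analysis

Consider the game in which the informed seller proposes a mechanism from Section 2 and the buyer responds. Gan and Wu call an equilibrium payoff *reasonable* if $\pi_H\ge\pi_L$, and they show that trials implement all such payoffs in their model. This conclusion fails under inconclusive learning, by the same factors as above.

**Proposition 2.** *The menu of Section 4.4.3 and the ladder mechanism, with the responses described above, are each played in a pooling perfect Bayesian equilibrium. For small $\mu_0$, their payoffs are reasonable.*

*Proof.* Both mechanisms have nonnegative payments, so $\pi_L,\pi_H\ge0$. After any other proposal, let the buyer believe that $\theta=L$. No signal contradicts this belief, because learning is inconclusive. It is then optimal for him to ignore his signals and minimize his expected payment. That payment is the same under both types and is at most zero, since he can exit. So neither type gains by deviating.

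For small $\mu_0$, both constructions have $\pi_H>V_{\rm sub}\ge\mu_0T$. Together with (1), this gives $\pi_H>\pi_L$. $\blacksquare$

## 7 Extensions and Discussion

### 7.1 Reports by the Seller

Gan and Wu's baseline mechanisms also take a confidential report of $\theta$ from the seller, although their optimal mechanisms ignore it. Let $V_{\rm full}$ be the supremum of $\pi_H$ over such mechanisms, subject to truthful reporting by the seller, a best response by the buyer, and $\pi_L\ge0$. With noisy learning, the report is worth the largest possible factor, up to a constant.

**Proposition 3.** *For every learning process, $V_{\rm full}\le V_{\rm tr}/\mu_0$. For a fixed noisy and stationary process and a fixed horizon, $V_{\rm full}/V=\Theta(1/\mu_0)$ as $\mu_0\to0$.*

The construction, given in the appendix, checks the seller's report against the buyer's purchase, in the spirit of Crémer and McLean (1988). It shows that the upper bounds in Theorems 1–3 need the restriction to buyer reports. The lower bounds do not need it, since a mechanism may ignore the seller's report.

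### 7.2 Discussion

**When Trials Suffice.** Theorem 2 gives trials a constant guarantee whenever the prior is bounded away from zero. Large losses require a very skeptical buyer. In both constructions, the high type's revenue comes from rare histories. It is large relative to the ex-ante surplus $\mu_0T$ but small relative to $T$. We have not optimized the constants in Theorem 3.

**Open Questions.** Those constants depend on the process, and we do not determine the worst case when a stationary process may vary with the prior. We also do not treat heterogeneous values or the stronger D1 refinement that Gan and Wu apply.

## Appendix: Omitted Proofs

### A.1 Omitted Proofs for Section 3

**Proof of Proposition 1.** Fix a mechanism and a best response. The buyer could act as if no signal ever arrived, which would give him $\mu_0\mathbb E_LX-\pi_L$. Comparing this with his actual payoff yields $\pi_H-\pi_L\le\mathbb E_HX-\mathbb E_LX$. Adding $1-\mu_0$ times this inequality to the first inequality in (1) gives
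$$\pi_H\le\mathbb E_HX-(1-\mu_0)\mathbb E_LX .$$

Draw all lotteries in advance, and let $x$ be total access when no signal arrives. Given the draw, access under $L$ equals $x$. Under $H$ it equals $x$ with probability at least $e^{-\lambda x}$ and never exceeds $T$. Hence
$$\pi_H\le\max_{x\in[0,T]}\big\{\mu_0x+(1-e^{-\lambda x})(T-x)\big\}.$$
A trial of the maximizing length $x$, with fee $\mu_0x$ and post-trial price $T-x$, attains this bound. $\blacksquare$

### A.2 Omitted Proofs for Section 5

We use the Berry–Esseen theorem (Feller, 1971, Section XVI.5). For a sum of $n$ i.i.d. variables with variance $\sigma^2>0$ and third absolute central moment $\rho$, the distribution function is uniformly within $3\rho/(\sigma^3\sqrt n)$ of the normal one with the same mean and variance.

**Lemma 5.** *There are $A,c,C>0$ such that, for all $\alpha\in[0,1]$, $x\ge0$ and $y\in\mathbb R$:*

*(i) $\mathbb Q_\alpha(y\le\ell_x\le y+1)\le C/\sqrt{1+x}$;*

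*(ii) $\mathbb Q_\alpha(|\ell_x-x\psi'(\alpha)|\le A)\ge c/\sqrt{1+x}$;*

*(iii) $\mathbb Q_\alpha(\ell_x\ge x\psi'(\alpha)-A)\ge c$.*

*Proof.* For $x\ge1$, split $\ell_x$ into $\lceil x\rceil$ increments of equal length $t\in[1/2,1]$. Each has variance $t\psi''(\alpha)$ and fourth central moment $t\psi''''(\alpha)+3t^2\psi''(\alpha)^2$. Uniformly in $\alpha\in[0,1]$, both are bounded above and the variance is bounded away from zero. The Berry–Esseen error is therefore at most $C_1/\sqrt x$. This proves (i), which is trivial for $x<1$.

When $x\ge A_0^2$, the approximating normal law puts mass at least $c_1A_0/\sqrt x$ within $A_0$ of its mean, where $c_1>0$ does not depend on $A_0$. Choose $A_0$ with $c_1A_0\ge2C_1+1$. Then (ii) and (iii) hold for every $A\ge A_0$ and all $x$ above some constant. For the remaining values of $x$, both follow from Chebyshev's inequality once $A$ is large. $\blacksquare$

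The next lemma limits what a buyer will pay for the option to keep learning.

**Lemma 6.** *Every stopping time $\sigma\le s$ satisfies $\mathbb E_H\sigma\le\Gamma(s)\,\mathbb E_L\sigma$, where $\Gamma(s)=2+8gs$.*

*Proof.* Let $M_x=e^{\ell_x}$, so that $\mathbb E_LM_x^2=e^{gx}$. Under $\mathbb P_L$, both $M_x$ and $M_x^2-g\int_0^xM_y^2\,dy$ are martingales. Let $\zeta$ be the earlier of $\sigma$ and the first time that $M\ge2$. Then
$$\mathbb E_H\zeta=\mathbb E_L\int_0^\zeta M_y\,dy\le2\,\mathbb E_L\sigma .$$
On $\{\zeta<\sigma\}$ we have $M_\zeta\ge2$, and hence $M_\zeta\le2(M_\zeta-1)^2$. Therefore
$$\mathbb P_H(\zeta<\sigma)=\mathbb E_L[M_\zeta;\zeta<\sigma]\le2\,\mathbb E_L(M_\zeta-1)^2=2g\,\mathbb E_L\int_0^\zeta M_y^2\,dy\le8g\,\mathbb E_L\sigma .$$
The result follows from $\mathbb E_H\sigma\le\mathbb E_H\zeta+s\,\mathbb P_H(\zeta<\sigma)$. $\blacksquare$

**Proof of Lemma 3.** Since $\mu_x\le z_x$, equation (8) with $\alpha=1$ gives
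$$q\,\mathbb P_H(\mu_x\ge q)\le z_0e^{gx}\,\mathbb E_{\mathbb Q_1}[q/z_x;\,z_x\ge q].$$
Split the last expectation over the events $i\le\ln(z_x/q)<i+1$ for $i=0,1,\dots$. On the $i$th event $q/z_x\le e^{-i}$, so Lemma 5(i) yields
$$r(x)\le C\,z_0e^{gx}/\sqrt{1+x}.\tag{10}$$

Fix a subscription and a best response $\tau$. Let $0=y_0<y_1<\cdots$ be the vertices of the lower convex hull of $B$, and let $q_i$ be its slope on $[y_i,y_{i+1}]$. If $y_i<\tau\le y_{i+1}$, then $B(\tau)\le B(y_{i+1})$, since the buyer could continue to $y_{i+1}$. As $B(0)=0$, it follows that
$$\pi_H\le\sum_{i:\,q_i>0}(y_{i+1}-y_i)\,q_i\,\mathbb P_H(\tau>y_i).$$

Take $i$ with $q_i>0$, and condition on $\mathcal G_{y_i}$ within the event $\{\tau>y_i\}$. Put $\sigma=\tau-y_i>0$. Continuing costs at least $q_i\sigma$, and it is weakly better than stopping at $y_i$. Lemma 6, applied to the increments after $y_i$, therefore gives
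$$\mu_{y_i}\,\mathbb E_H[\sigma\mid\mathcal G_{y_i}]\ge q_i\,\mathbb E[\sigma\mid\mathcal G_{y_i}]\ge\frac{q_i}{\Gamma(T-y_i)}\,\mathbb E_H[\sigma\mid\mathcal G_{y_i}].$$
So the buyer continues past $y_i$ only if $\mu_{y_i}\ge q_i/\Gamma(T-y_i)$. Hence
$$\pi_H\le\sum_i(y_{i+1}-y_i)\,\Gamma(T-y_i)\,r(y_i).$$

Now $1+T\le(1+x)(1+T-x)$, and $\Gamma(s)\sqrt{1+s}\,e^{-gs/2}$ is bounded in $s\ge0$. By (10),
$$\Gamma(T-x)\,r(x)\le\frac{C\,z_0e^{gT}}{\sqrt{1+T}}\;e^{-g(T-x)/2}.$$
The last factor increases in $x$. Its left Riemann sums are therefore at most its integral over $[0,T]$, which is at most $2/g$. $\blacksquare$

**Proof of Lemma 4.** Define
$$G(x)=\min_{\alpha\in[0,1]}z_0^\alpha e^{x\psi(\alpha)} .$$
Since $\mu_x\le\min\{1,z_x\}\le z_x^\alpha$, we have $\mathbb E_H\mu_x\le G(x)$.

*Step 1: choosing the price.* We show that $r(x)\ge c\,G(x)/\sqrt\Lambda$. Let $\alpha$ attain the minimum, and put $y=\ln z_0+x\psi'(\alpha)$. We use the bound $\mu_x\ge\frac12\min\{1,z_x\}$.

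If $\alpha=0$, then $G(x)=1$ and the first-order condition gives $y\ge0$. By Lemma 5(iii), $\mathbb P_H(\mu_x\ge e^{-A}/2)\ge c$, which suffices.

If $\alpha>0$, the first-order condition gives $y\le0$, with $y=0$ unless $\alpha=1$. Thus $\alpha y=y$ and $x\le\Lambda/\psi'(0)$. Let $E=\{|\ln z_x-y|\le A\}$. On $E$ we have $\mu_x\ge\frac12e^{y-A}$. By (8) and Lemma 5(ii),
$$\mathbb P_H(E)\ge c\,G(x)\,e^{-y-A}/\sqrt{1+x}.$$
Multiplying these two bounds proves the claim.

*Step 2: choosing the date.* The function $G$ is continuous and nondecreasing, and $\ln G$ is concave. Let $G^*=\max_{x\le T}(T-x)G(x)$.

If $G(0)\ge G(T)/e$, then $\int_0^TG\le eTG(0)\le eG^*$. Otherwise choose $s\in(0,T)$ with $G(T-s)=G(T)/e$. Concavity gives $G(T-u)\le G(T)e^{-u/s}$ for $s\le u\le T$. Hence
$$\int_0^TG\le sG(T)+sG(T)/e=(e+1)\,sG(T-s)\le(e+1)G^*.$$

In both cases $S\le4G^*$. Step 1 and (2) give $G^*\le C\sqrt\Lambda\,V_{\rm tr}$. $\blacksquare$

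### A.3 Omitted Proofs for Section 7

**Proof of Proposition 3.** Inequality (1) still holds when the seller reports. With $\pi_L\ge0$ and (2), it gives $V_{\rm full}\le T\le V_{\rm tr}/\mu_0$.

For the lower bound, let $E=\{\ell_{T/2}>0\}$, so that $\mathbb P_H(E)>\mathbb P_L(E)$. Give free access until $T/2$ and then offer the remainder for $T/2$. The seller's report takes effect only at date $T$:

- If she reported $L$, any payment is refunded.
- If she reported $H$, the buyer receives a rebate of $\frac T2\mathbb P_L(E)$, whether or not he bought.

When the seller is truthful, the purchase leaves the buyer's payoff unchanged in each state, and he gains nothing by exiting. Buying exactly on $E$ is therefore a best response.

A seller of type $\theta$ earns zero by reporting $L$ and $\frac T2\big(\mathbb P_\theta(E)-\mathbb P_L(E)\big)$ by reporting $H$. So truthful reporting is optimal, $\pi_L=0$, and $\pi_H$ is a positive constant that does not depend on $\mu_0$. By Theorem 1, $V\le S\le z_0Te^{gT}=O(\mu_0)$. $\blacksquare$
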